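\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\N{\mathbb{N}_{+}}
\def\E{\mathbf{E}}
\def\Prob{\mathbf{P}}

\title{On the Impossibility of Learning the Missing Mass:\\ A Pigeonhole Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a half-page proof of the theorem of Mossel and Ohannessian that the missing mass cannot be learned in relative error over all discrete distributions. An estimator has only finitely many outputs on samples of a given size from $\{1,\ldots,k\}$, so the mass beyond $k$ can be chosen far from all of them. The proof uses just the pigeonhole principle and a union bound. It yields the theorem in full, with the bad sample sizes fixed before the estimator, and with any constant below one as the error and the failure probability. A separate short argument shows that every estimator fails at \emph{every} sample size on some relabeled geometric distribution.
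\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be drawn independently from an unknown distribution $p$ on the positive integers $\N$. The \emph{missing mass} is the total probability of the symbols that were not drawn:
$$
  M_n := p\big(\N\setminus\{X_1,\ldots,X_n\}\big).
$$
This quantity tends to zero as $n$ grows, so it is natural to judge an estimate of it by relative error.

\begin{definition}\label{def:learning}
An \emph{estimator} consists of one function $\hat M_n:\N^n\to[0,1]$ for each $n$. It \emph{PAC-learns} the missing mass in relative error over a family $\mathcal P$ if, under each $p\in\mathcal P$, the ratio $\hat M_n(X_1,\ldots,X_n)/M_n$ tends to $1$ in probability. When $\mathcal P$ contains every distribution on $\N$, we speak of \emph{distribution-free} learning.
\end{definition}

The classical estimator is that of Good and Turing \citep{Good1953}, whose additive error was bounded by \citet{McAllesterSchapire2000}. In relative error, \citet{OhannessianDahleh2012} showed that it succeeds on power laws and can fail on geometric distributions, and \citet{BenHamou2017} enlarged the family on which it is known to succeed. \citet{MO2015} proved that no estimator at all achieves distribution-free learning. They couple pairs of dithered geometric distributions, show that an estimator must fail on one member of each pair, and assemble a single bad distribution by induction.

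\citet{Ayed2018} later gave a shorter, Bayesian proof of non-learnability. They draw $p$ from a Dirichlet process, identify the posterior law of $M_n$ as a Beta distribution, bound its concentration, and apply the reverse Fatou lemma. \citet[Theorem~2]{FavaroNaulet2023} extended this method to every relative error below one and to failure probabilities arbitrarily near one. These two results bound a limit superior in $n$, so their bad sample sizes may depend on the estimator. The original theorem is stronger in this respect, since one sequence of sample sizes serves for all estimators.

Our contribution is a proof of the original statement by counting. The proofs above all argue that the data cannot discriminate among several distributions, and so they need a coupling or a posterior. We work with a single distribution. Its tail probabilities are chosen, independently of one another, to avoid the values that the estimator is able to output. Two ingredients come from \citet{MO2015}: the use of one free parameter for each bad sample size, and the ``pivotal event'' that the sample covers exactly an initial segment of $\N$. Building one bad distribution scale by scale is also familiar from results on arbitrarily slow convergence \citep[e.g.][]{Antos2001}.

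Section~\ref{sec:main} contains the theorem and its entire proof. Section~\ref{sec:discussion} gives extensions, one of which is proved in the appendix, and Section~\ref{sec:summary} concludes.

\subsubsection*{Notation}
We write $[k]=\{1,\ldots,k\}$, and omit the argument of $\hat M_n$ when it is the random sample. Given $\epsilon$, we call a number $v$ \emph{accurate} for $t>0$ if $|v/t-1|\le\epsilon$. The distributions we construct have infinite support, so $M_n$ is never zero.

\section{Main Result}\label{sec:main}

We prove the following form of Theorem~1 of \citet{MO2015}.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there are integers $n_1<n_2<\cdots$ with the following property. For every estimator $\hat M_n$ there is a distribution $p^\star$ on $\N$ such that, for all $k\ge1$,
$$
  \Prob_{p^\star}\left\{\left|\frac{\hat M_{n_k}}{M_{n_k}}-1\right|>\epsilon\right\}>\epsilon.
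$$
Hence the missing mass is not distribution-free PAC-learnable in relative error.
\end{theorem}

\begin{remark}
The original theorem asserts this for \emph{some} $\epsilon>0$, and is followed by a remark giving the values $\epsilon=10^{-4}$ and $n_k=6.5\cdot2^k$. The sequence used below grows much faster. Theorem~\ref{thm:all} recovers those particular values as well, and improves both.
\end{remark}

\subsection{Proof Outline}

If the set of symbols in the sample is exactly $[k]$, then the missing mass is the mass $t_k$ that lies beyond $k$. There are only finitely many such samples of size $n_k$, so we can pick $t_k$ to make the estimator wrong on every one of them. Such a sample is likely to occur if $n_kt_k$ is small and $n_kt_{k-1}$ is large. We ensure this by confining each $t_k$ in advance to an interval between $1/n_{k+1}$ and $1/n_k$.

\subsection{Proof Details}

\subsubsection*{Sample Sizes}

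Fix an integer $b>3/(1-\epsilon)$ and let $n_1=b$. Given $n_k$, take $n_{k+1}>n_k$ so large that the interval
$$
  I_k=\left[\frac{(k+1)\,b}{n_{k+1}},\ \frac{1}{b\,n_k}\right]
$$
contains more than $k^{n_k}$ of the powers $b^{-1},b^{-2},\ldots$ This sequence depends only on $\epsilon$.

\subsubsection*{Pigeonhole}

Now let an estimator be given. On $[k]^{n_k}$, the function $\hat M_{n_k}$ takes at most $k^{n_k}$ values. Each value is accurate for at most one power of $b$, because $(1-\epsilon)b>1+\epsilon$. So for each $k\ge1$ there is $t_k\in I_k$ such that
\begin{equation}\label{eq:avoid}
  \text{no value of $\hat M_{n_k}$ on $[k]^{n_k}$ is accurate for $t_k$.}
\end{equation}
Set $t_0=1$. For all $k\ge1$ we then have $n_kt_k\le1/b$ and $n_kt_{k-1}\ge kb$, and in particular $t_k\le t_{k-1}/2$. Therefore
$$
  p^\star(x):=t_{x-1}-t_x,\qquad x\in\N,
$$
is a distribution with mass $t_k$ outside $[k]$, and each $x\in[k]$ satisfies $n_kp^\star(x)\ge n_kt_{k-1}/2\ge kb/2$.

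\subsubsection*{Pivotal Event}

Let $A_k$ be the event that $\{X_1,\ldots,X_{n_k}\}=[k]$. On $A_k$ we have $M_{n_k}=t_k$, and so $|\hat M_{n_k}/M_{n_k}-1|>\epsilon$ by \eqref{eq:avoid}. For $A_k$ to fail, some draw must exceed $k$ or some $x\in[k]$ must be missed. By the union bound and $e^{-u}\le1/u$,
$$
  1-\Prob_{p^\star}(A_k)\ \le\ n_kt_k+\sum_{x=1}^k\big(1-p^\star(x)\big)^{n_k}\ \le\ \frac1b+ke^{-kb/2}\ \le\ \frac3b\ <\ 1-\epsilon.
$$
Thus $\Prob_{p^\star}(A_k)>\epsilon$ for all $k$, which proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

\section{Discussions}\label{sec:discussion}

\subsection{Generalization to tails and randomized estimators}

On $A_k$, the tail probability $p^\star(\{x:x>\max_iX_i\})$ also equals $t_k$. Theorem~\ref{thm:main} and its proof therefore hold word for word with this quantity in place of the missing mass. The impossibility of learning discrete tails was obtained through a reduction in the journal version of \citet{MO2015}.

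The estimators of Definition~\ref{def:learning} are deterministic, as in the original paper, but the count also handles internal randomness. Take $b>4/(1-\epsilon)$ and let $I_k$ contain at least $b\,k^{n_k}$ powers of $b$. For each such power $t$, put
$$
  s(t)=\sum_{y\in[k]^{n_k}}\Prob\{\hat M_{n_k}(y)\text{ is accurate for }t\},
$$
where the probability is over the estimator's randomness. Since $\sum_ts(t)\le k^{n_k}$, some $t_k$ has $s(t_k)\le1/b$. With $p^\star$ defined as before, the estimator fails at $n_k$ with probability at least $\Prob_{p^\star}(A_k)-1/b\ge1-4/b>\epsilon$.

\subsection{Failure at every sample size}

The proof of Theorem~\ref{thm:main} uses very sparse sample sizes and a very light tail, whereas \citet{MO2015} find their bad distribution in a specific family with geometric tails. If we settle for a small constant $\epsilon$, a different use of the pigeonhole principle gives geometrically decaying masses and dispenses with the subsequence altogether.

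\begin{theorem}\label{thm:all}
For every estimator $\hat M_n$ there are positive integers $\ell_1<\ell_2<\cdots$ such that the distribution $p^\star(\ell_j)=2^{-j}$, $j\in\N$, satisfies
$$
  \Prob_{p^\star}\left\{\left|\frac{\hat M_n}{M_n}-1\right|>\frac1{200}\right\}>\frac1{200}\qquad\text{for all } n\ge1.
$$
\end{theorem}

The idea is to choose the labels so that, for $n\le2^k$, the estimator responds almost identically to a lone occurrence of $\ell_{k+1}$ and to a lone occurrence of $\ell_{k+2}$, although the two leave different missing masses. The full proof is in the appendix.

Theorem~\ref{thm:all} gives the original statement for every $\epsilon\le1/200$ and every sequence $(n_k)$. It also contrasts with the positive result of \citet{MO2015} that a plug-in estimator learns the missing mass over the geometric family. That success depends on the labels: knowing all the masses exactly is not enough if one does not know which symbols carry them.

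\section{Summary}\label{sec:summary}

We have derived the impossibility of learning the missing mass from a count. When only $k$ known symbols are likely to appear, an estimator has a finite list of likely answers, while the mass of the remaining symbols can take more well-separated values than the list has entries. Choosing an unlisted value for each $k$ gives one distribution that defeats the estimator along a sequence fixed beforehand.

Theorem~\ref{thm:main} allows $\epsilon$ near one along a sparse sequence, and Theorem~\ref{thm:all} allows $\epsilon=1/200$ along all of $\N$. We leave open how the best possible $\epsilon$ depends on the growth of $(n_k)$.

\appendix
\section{Proof of Theorem \ref{thm:all}}

\paragraph{(Notation and outline)}
Let $\epsilon=1/200$. For $y\in\N^{n-1}$, $i\in[n]$ and $\ell\in\N$, let $y^{i,\ell}\in\N^n$ be the sample obtained by inserting $\ell$ into $y$ at position $i$. We first choose the labels, then exhibit samples on which the estimator errs, and finally add up their probabilities. The nested sets in the first step come from the usual proof of the theorem of \citet{Ramsey1930}. Using that theorem to limit what an algorithm can infer from labels is a standard idea \citep[e.g.][]{Yao1981}.

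\paragraph{(Choosing the labels)}
Start from $L_0=\N$. Given the infinite set $L_{k-1}$, let $\ell_k=\min L_{k-1}$ and $S_k=\{\ell_1,\ldots,\ell_k\}$. Color each $\ell\in L_{k-1}\setminus\{\ell_k\}$ by the list of integers
$$
  \big\lfloor 2^{k+3}\,\hat M_n(y^{i,\ell})\big\rfloor,\qquad n\le2^k,\quad i\in[n],\quad y\in S_k^{\,n-1}.
$$
There are finitely many colors, so we may take $L_k$ to be an infinite color class. Both $\ell_{k+1}$ and $\ell_{k+2}$ belong to $L_k$. Hence, for all $n$, $i$ and $y$ in the above range,
\begin{equation}\label{eq:blind}
  \big|\hat M_n(y^{i,\ell_{k+1}})-\hat M_n(y^{i,\ell_{k+2}})\big|<2^{-k-3}.
\end{equation}
Define $p^\star(\ell_j)=2^{-j}$ for $j\in\N$.

\paragraph{(Pairs of samples)}
Fix $n\ge1$, and choose $k\ge1$ such that $u:=n2^{-k}\in(\frac13,\frac23]$. For $y\in\N^{n-1}$, let $m(y)$ be the $p^\star$-mass of the symbols absent from $y$. Call $y$ \emph{good} if $y\in S_k^{\,n-1}$ and $\epsilon\,m(y)\le2^{-k-4}$.

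For good $y$ and any $i\in[n]$, the samples $y^{i,\ell_{k+1}}$ and $y^{i,\ell_{k+2}}$ have missing masses $m(y)-2^{-k-1}$ and $m(y)-2^{-k-2}$, which differ by $2^{-k-2}$. If the estimator were accurate on both, then \eqref{eq:blind} and the triangle inequality would give
$$
  2^{-k-2}<2^{-k-3}+2\epsilon\,m(y)\le2^{-k-2}.
$$
So it errs on at least one of the two. That sample determines $(y,i)$, since the inserted symbol is its only entry outside $S_k$, and its probability is at least $2^{-k-2}$ times that of $y$. Summing over $i$ and good $y$, and writing $Y=(X_1,\ldots,X_{n-1})$, we obtain
\begin{equation}\label{eq:sum}
  \Prob_{p^\star}\big\{|\hat M_n/M_n-1|>\epsilon\big\}\ \ge\ \frac u4\,\Prob_{p^\star}\{Y\text{ is good}\}.
\end{equation}

\paragraph{(Completing the proof)}
We have
$$
  \E[m(Y)]=\sum_{j\ge1}2^{-j}(1-2^{-j})^{n-1}\le\sum_{j\ge1}2\int_{2^{-j-1}}^{2^{-j}}(1-z)^{n-1}\,dz\le\frac2n.
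$$
By the union bound and Markov's inequality, the probability that $Y$ is not good is at most
$$
  n2^{-k}+\epsilon\,2^{k+4}\cdot\frac2n=u+\frac{32\epsilon}{u}.
$$
The right side of \eqref{eq:sum} is therefore at least
$$
  \frac{u(1-u)}4-8\epsilon\ \ge\ \frac1{18}-\frac1{25}\ >\ \frac1{200},
$$
which proves Theorem~\ref{thm:all}. \hfill$\blacksquare$

\end{document}
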